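# A Short Proof of the Regret Bound for Hierarchical Bayesian Optimization in Closed-Loop Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controller parameters must often be tuned from few closed-loop experiments. Hirt, Theiner, Pfefferkorn, and Findeisen proposed to learn the closed-loop dynamics with Gaussian processes and to optimize a lower confidence bound on the predicted cost. Their main theorem bounds the cumulative regret by $\mathcal O(\sqrt T\log(T)^{d+1})$. We derive this bound from a single elementary lemma, which estimates one determinant from below by block elimination and from above by Hadamard's inequality. No information-gain estimate is imported, and neither spectral theory nor a low-rank error analysis is needed. The original confidence width admits two readings. Our short proof treats the one used in the original proofs. For the other, we obtain the same rate with a suitable Lipschitz constant and show by example that this choice matters.

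## I. Introduction

The performance of model predictive control depends on parameters whose effect is revealed only in closed loop. Bayesian optimization (BO) tunes them with few experiments. In [1], the black-box surrogate of the cost is replaced by a Gaussian process (GP) model of the closed-loop dynamics, which can be shared between tasks. Theorem 1 of [1] states that this hierarchical surrogate has the same regret rate as black-box BO.

The proof in [1] combines confidence events across outputs and time steps, compares the GP with one that is reconditioned after every step, and converts variances into mutual information. The rate is then taken from [2, Thm. 5]. This is the deepest ingredient, resting on submodularity, a discretization of the domain, and the spectrum of the kernel operator. We show that all of these steps can be avoided. Written in the data points, the determinant of the regularized kernel matrix factors over episodes and controls the regret. Written in the Taylor features of the kernel, it is at most the product of its diagonal entries, which a geometric series bounds.

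We retain the optimism argument of [2] and the error recursion of [1]. Updating a determinant once per episode is known from [3], and the Taylor features are used for kernel approximation in [4], [5]. A related sum over features appears in [6], with Mercer eigenvalues and for random inputs. While [7] gives a shorter route to the information gain than [2], it assumes uniformly bounded eigenfunctions. The closest result without this assumption is [8]. It majorizes the kernel by a low-rank part and a remainder, optimizes the rank, and integrates the resulting effective dimension. That bound is more general than ours and sharper by a factor $(\log\log n)^d$, but the theorem of [1] needs neither refinement. Finally, confidence widths along predicted trajectories occur in [9]–[11]. While [10] pays additional powers of the confidence parameter for them, and [11] samples at the predicted points, our treatment requires neither.

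Our contributions are: 1) a short, self-contained proof of the regret bound of [1], with explicit constants, 2) the same rate for widths evaluated along the predicted trajectory, which the argument of [1] does not cover, and 3) an example showing that this second variant can fail if its Lipschitz constant is too small.

Section II fixes the setting. Section III contains the complete simplified proof. Section IV, on which that proof does not depend, treats the predicted trajectory.

## II. Fundamentals

We first recall the tuning problem of [1], then the GP model, and finally the selection rule. Vector norms are Euclidean.

### A. Problem Formulation

Let $\mathcal Z=\mathcal X\times\mathcal U\subset\mathbb R^{n_x}\times\mathbb R^{n_u}$ and $\Theta\subset\mathbb R^{n_p}$ be compact, and set $M=n_x+n_u$ and $d=n_x+n_p$. From a fixed initial state $x_0$, a parameter $\theta\in\Theta$ generates the trajectory and cost

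$$z_{k+1}=(x_{k+1},u_k)=f_{\mathrm c}(x_k,\theta),\qquad J(\theta)=\sum_{k=1}^K\ell(z_k).$$

The stage cost $\ell$ is known and the closed-loop map $f_{\mathrm c}$ is unknown. As in the regret analysis of [1], $f_{\mathrm c}$ is deterministic and noise enters through the training targets. With $\theta^*$ a minimizer of $J$, the cumulative regret is

$$R_T=\sum_{t=1}^T r_t,\qquad r_t=J(\theta_t)-J(\theta^*).$$

### B. Gaussian Process Regression

Each of the $M$ components of $f_{\mathrm c}$ is modeled by a zero-mean GP with noise parameter $\sigma^2>0$ and squared exponential kernel

$$\kappa(\xi,\xi')=a\,e^{-\|S(\xi-\xi')\|^2/2},\qquad \xi=(x,\theta)\in\mathbb R^d .$$

The amplitude $a\in(0,1]$, normalized as in [1], and the matrix $S$ of inverse length scales may depend on the output. A nonzero prior mean can be subtracted from the targets. We fix $\rho$ such that $\|S\xi\|\le\rho$ on $\mathcal X\times\Theta$ for all outputs.

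Episode $t$ provides noisy values of $f_{\mathrm c}$ at the inputs $\xi_{t,k}=(x_k(\theta_t),\theta_t)$, $0\le k<K$. We allow an arbitrary initial episode $t=0$, so there are $n=(T+1)K$ inputs in total. If there is no initial episode, the terms with $t=0$ are omitted.

Let $\mu_t$ and $s_t$ be the vectors of posterior means and standard deviations given the episodes before $t$. We drop the output index $(i)$ when a single output is considered. For one output, the posterior given inputs $\Xi$ and targets $y$ has mean and covariance

$$\kappa(\xi,\Xi)W^{-1}y,\qquad \kappa(\xi,\xi')-\kappa(\xi,\Xi)W^{-1}\kappa(\Xi,\xi'),\tag{1}$$

where $W=\kappa(\Xi,\Xi)+\sigma^2I$. The maximum information gain $\gamma_n$ is the largest value of $\frac12\log\det(I+\sigma^{-2}\kappa(\Xi,\Xi))$ over all outputs and all lists $\Xi$ of $n$ points in $\mathcal X\times\Theta$.

### C. Bayesian Optimization

In round $t$, the surrogate is the rollout

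$$\hat x_0=x_0,\qquad \hat z_{k+1}=(\hat x_{k+1},\hat u_k)=\mu_t(\hat x_k,\theta),\qquad \hat J_t(\theta)=\sum_{k=1}^K\ell(\hat z_k).$$

For confidence parameters $\beta_t^{(i)}\ge0$, let $\epsilon_t$ be the vector with entries $\beta_t^{(i)}s_t^{(i)}$. With the Lipschitz constants $L_\ell$ and $L_{\mathrm{GP}}$ introduced below, define

$$\nu^0=0,\qquad \nu^{k+1}=L_{\mathrm{GP}}\,\nu^k+\|\epsilon_t(x_k,\theta)\|,\qquad \chi_t(\theta)=L_\ell\sum_{k=1}^K\nu^k .\tag{2}$$

The lower confidence bound rule is

$$\theta_t\in\arg\min_{\theta\in\Theta}\{\hat J_t(\theta)-\chi_t(\theta)\}.\tag{3}$$

In (2), $\epsilon_t$ is evaluated at the true states $x_k$, as in the proofs of Lemma 3 and Theorem 1 of [1]. The statement of that lemma has the predicted states $\hat x_k$ instead. Only the latter version can be computed before the experiment, and we cover it in Section IV.

## III. Regret Bounds

We work under the hypotheses of [1], grouped as follows.

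**Assumption 1 (Invariance and Lipschitz Continuity).** All true trajectories stay in $\mathcal Z$. The cost $\ell$ is $L_\ell$-Lipschitz on a set containing $\mathcal Z$ and the predicted trajectories. Every $\mu_t$ is $L_{\mathrm{GP}}$-Lipschitz.

**Assumption 2 (Closed-Loop Map and Noise).** Each component of $f_{\mathrm c}$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of its kernel. The noise on each target is $R$-sub-Gaussian given the past.

**Assumption 3 (Calibration).** Let $\delta\in(0,1)$ and $\delta'=1-(1-\delta)^{1/M}$. For each round $t$ and output $i$, with probability at least $1-\delta'$,

$$|\mu_t^{(i)}-f_{\mathrm c}^{(i)}|\le\beta_t^{(i)}s_t^{(i)}\quad\text{on }\mathcal X\times\Theta,\tag{4}$$

where $\beta_t^{(i)}\le\beta:=B+cR\sqrt{\gamma_n+1+\log(1/\delta')}$ for a constant $c$.

In [1], $c=1$. We allow any $c$ in order to include the standard calibration result [12], see also [13]. It states that Assumption 2 implies (4) on all of $\mathbb R^d$, with the required probability, for $\beta_t^{(i)}=B+(R/\sigma)\sqrt{2\gamma_{tK}+2\log(1/\delta')}$.

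The only auxiliary result we need is the following.

**Lemma 1 (Two-Sided Determinant Bound).** *Let $N=e+n\sigma^{-2}e^{2\rho^2}$. For each output,*

$$\frac1{\sigma^2+K}\sum_{t=0}^T\sum_{k=0}^{K-1}s_t(\xi_{t,k})^2\;\le\;2\gamma_n\;\le\;e\,(1+\log N)^{d+1}.$$

*Proof.* Let $G$ be the kernel matrix of all inputs $\xi_{t,k}$. Let $\Sigma_t$ be the posterior covariance matrix at the $K$ inputs of episode $t$, given the earlier episodes. Apply block elimination to $I+\sigma^{-2}G$, one episode at a time. By (1), the pivots are $I+\sigma^{-2}\Sigma_t$. Since $\operatorname{tr}\Sigma_t=\sum_ks_t(\xi_{t,k})^2\le K$,

$$2\gamma_n\ge\sum_t\log\det(I+\sigma^{-2}\Sigma_t)\ge\sum_t\log(1+\sigma^{-2}\operatorname{tr}\Sigma_t)\ge\sum_t\frac{\operatorname{tr}\Sigma_t}{\sigma^2+K}.\tag{5}$$

For the upper bound, write $v=S\xi$. The exponential series gives

$$\kappa(\xi,\xi')=\sum_{\alpha\in\mathbb N_0^d}\phi_\alpha(\xi)\phi_\alpha(\xi'),\qquad \phi_\alpha(\xi)=\sqrt{a/\alpha!}\;e^{-\|v\|^2/2}\,v^\alpha .$$

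It also gives $\sum_\alpha e^{|\alpha|}\phi_\alpha(\xi)^2=a\,e^{(e-1)\|v\|^2}$, so $\phi_\alpha^2\le e^{2\rho^2-|\alpha|}$ on $\mathcal X\times\Theta$.

For any $n$ points $\xi_j$ in this set, let $\Phi=(\phi_\alpha(\xi_j))_{j,\alpha}$. Their kernel matrix is $\Phi\Phi^\top$. By Hadamard's inequality, the determinant of a positive definite matrix is at most the product of its diagonal entries. Hence

$$\det(I+\sigma^{-2}\Phi\Phi^\top)=\det(I+\sigma^{-2}\Phi^\top\Phi)\le\prod_\alpha\bigl(1+Ne^{-|\alpha|}\bigr).$$

This holds for finitely many columns of $\Phi$, and the outer inequality passes to the limit. For $0<\lambda\le1$ and $y\ge0$, we have $\lambda\log(1+y)\le\log(1+y^\lambda)\le y^\lambda$. Therefore

$$2\gamma_n\le\frac{N^\lambda}{\lambda}\sum_\alpha e^{-\lambda|\alpha|}=\frac{N^\lambda}{\lambda(1-e^{-\lambda})^d}\le N^\lambda\Bigl(1+\frac1\lambda\Bigr)^{d+1}.$$

Take $\lambda=1/\log N$. ∎

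We can now state the main result. Set $C_L=\sum_{j=0}^{K-1}L_{\mathrm{GP}}^{\,j}$ and $\Delta=KL_\ell\operatorname{diam}\mathcal Z$.

**Theorem 1 (Regret Bound, [1, Thm. 1]).** *Let Assumptions 1–3 hold, let $T\ge2$, and select $\theta_t$ by (2)–(3). With probability at least $1-T\delta\ge1-TK\delta$,*

$$R_T\le\Delta+2L_\ell C_L\,\beta\sqrt{2TKM(\sigma^2+K)\gamma_n}=\mathcal O\bigl(\sqrt T\log(T)^{d+1}\bigr).$$

*The rate holds for fixed $\delta$ and, more generally, whenever $\log(1/\delta)=\mathcal O(\log(T)^{d+1})$.*

*Proof.* We may assume $\delta<1/2$. Call a round *good* if (4) holds for all outputs, and *bad* otherwise. A round is bad with probability at most $M\delta'\le-\log(1-\delta)\le2\delta$. By Markov's inequality, with probability at least $1-T\delta$ there is at most one bad round. Its regret is at most $\Delta$.

Fix $t$ and $\theta$, and let $e_0=0$ and $e_k=\|\hat z_k-z_k\|$. Adding and subtracting $\mu_t(x_k,\theta)$ gives

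$$e_{k+1}\le L_{\mathrm{GP}}\,e_k+\|(\mu_t-f_{\mathrm c})(x_k,\theta)\|.\tag{6}$$

In a good round, comparison with (2) shows $e_k\le\nu^k$, and thus $|\hat J_t-J|\le\chi_t$ on $\Theta$. By (3), $\hat J_t(\theta_t)-\chi_t(\theta_t)\le J(\theta^*)$. Unrolling (2), we obtain

$$r_t\le2\chi_t(\theta_t)\le2L_\ell C_L\,\beta\sum_{k=0}^{K-1}\|s_t(\xi_{t,k})\|.\tag{7}$$

By Lemma 1, $\sum_{t,k}\|s_t(\xi_{t,k})\|^2\le2M(\sigma^2+K)\gamma_n$. Summing (7) over the good rounds and applying the Cauchy–Schwarz inequality gives the explicit bound. Since $\delta'\ge\delta/M$, Lemma 1 also shows that $\gamma_n$ and $\beta^2$ are $\mathcal O(\log(T)^{d+1})$. ∎

This completes the simplified proof. It uses no independence between outputs and conditions only on episodes that precede the choice of $\theta_t$. The proof in [1] also conditions on episode $t$ itself. Theorem 1 covers that convention as well, because additional data can only reduce the variances in (7).

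## IV. Widths Along the Predicted Trajectory

We now replace the recursion in (2) by its computable version

$$\nu^{k+1}=L_{\mathrm{GP}}\,\nu^k+\|\epsilon_t(\hat x_k,\theta)\|.\tag{8}$$

We first establish the regret rate and then illustrate the role of $L_{\mathrm{GP}}$.

### A. Regret Bound for the Computable Rule

For each output, the RKHS norm of $\kappa(\xi,\cdot)-\kappa(\xi',\cdot)$ is at most $\|S\|\,\|\xi-\xi'\|$. Hence a function of norm $b$ is $b\|S\|$-Lipschitz. The same norm is the prior standard deviation of the GP increment between $\xi$ and $\xi'$, which conditioning cannot increase. By the triangle inequality in $L^2$, the posterior standard deviation is therefore $\|S\|$-Lipschitz, cf. [9], [10].

With $L_s^2=\sum_i\|S^{(i)}\|^2$, it follows that $s_t$ is $L_s$-Lipschitz and $f_{\mathrm c}$ is $BL_s$-Lipschitz. Here $f_{\mathrm c}$ is extended to $\mathbb R^d$ with the same RKHS norms.

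We can thus move $s_t$ from the predicted states to the true states at the cost of the prediction error. Bounding that error by (4) would lose a factor $\beta$, so we bound it directly. Estimates of this kind are classical in adaptive prediction [14]. Our proof uses the block form of the ridge regression identity in [15] and Gaussian linearization as in [16].

**Lemma 2 (Cumulative Prediction Error).** *Under Assumption 2, for each output, with probability at least $1-\delta/M$,*

$$\sum_{t,k}|(\mu_t-f_{\mathrm c})(\xi_{t,k})|^2\le P:=\Bigl(1+\frac K{\sigma^2}\Bigr)\Bigl(2\sigma^2B^2+16R^2\bigl(\gamma_n+\log\tfrac M\delta\bigr)\Bigr).$$

*Proof.* Let $p_t,\eta_t\in\mathbb R^K$ collect the errors $(\mu_t-f_{\mathrm c})(\xi_{t,k})$ and the noise of episode $t$. Set $A_t=(I+\sigma^{-2}\Sigma_t)^{-1}$ and $q_t=p_t^\top A_tp_t$. Both $p_t$ and $A_t$ are determined before episode $t$ is run.

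Let $y$ be the vector of all targets. The block elimination of Lemma 1 and the ridge regression formula give

$$\sum_t(\eta_t-p_t)^\top A_t(\eta_t-p_t)=y^\top(I+\sigma^{-2}G)^{-1}y=\min_g\Bigl\{\sum_{t,k}(y_{t,k}-g(\xi_{t,k}))^2+\sigma^2\|g\|_\kappa^2\Bigr\}.$$

Choosing $g=f_{\mathrm c}$ and expanding yields

$$\sum_tq_t\le\sigma^2B^2+\sum_tZ_t,\qquad Z_t=\eta_t^\top(I-A_t)\eta_t+2\eta_t^\top A_tp_t.\tag{9}$$

Suppose $R>0$. Let $\mathbb E_t$ denote expectation given the history up to the choice of $\theta_t$, and let $w\sim\mathcal N(0,I)$ be independent of everything else. Then

$$\begin{aligned}\mathbb E_t\,e^{Z_t/(8R^2)}&=\mathbb E_w\mathbb E_t\exp\Bigl(\eta_t^\top\Bigl[\frac{(I-A_t)^{1/2}w}{2R}+\frac{A_tp_t}{4R^2}\Bigr]\Bigr)\\&\le\mathbb E_w\exp\Bigl(\frac{w^\top(I-A_t)w}4+\frac{\|A_tp_t\|^2}{16R^2}\Bigr)\le\frac{e^{q_t/(16R^2)}}{\sqrt{\det A_t}}.\end{aligned}$$

The first inequality uses sub-Gaussianity and $\|b+b'\|^2\le2\|b\|^2+2\|b'\|^2$. The second uses the Gaussian integral together with $\frac12(I+A_t)\succeq A_t\succeq A_t^2$.

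Consequently, $\prod_t\sqrt{\det A_t}\,e^{(Z_t-q_t/2)/(8R^2)}$ has expectation at most one. By Markov's inequality and (5), with probability at least $1-\delta/M$,

$$\sum_tZ_t\le\tfrac12\sum_tq_t+8R^2\bigl(\gamma_n+\log\tfrac M\delta\bigr).$$

For $R=0$ this is immediate, as $Z_t=0$. Insert it into (9) and use $\|p_t\|^2\le(1+K/\sigma^2)q_t$. ∎

**Theorem 2 (Regret Bound for Predicted States).** *Let Assumptions 1–3 hold, with (4) valid on $\mathbb R^d$, and let $L_{\mathrm{GP}}$ also be a Lipschitz constant of $f_{\mathrm c}$. Select $\theta_t$ by (3) and (8). For $T$ and $\delta$ as in Theorem 1, with probability at least $1-TK\delta$,*

$$R_T=\mathcal O\bigl(\sqrt T\log(T)^{d+1}\bigr).$$

The two additional conditions do not restrict the system. The calibration result of [12] holds on $\mathbb R^d$, and $L_{\mathrm{GP}}$ may always be increased to $\max\{L_{\mathrm{GP}},BL_s\}$.

*Proof.* For $K=1$, this is Theorem 1, so let $K\ge2$. With probability at least $1-(T+1)\delta\ge1-TK\delta$, at most one round is bad and Lemma 2 holds for all outputs.

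Adding and subtracting $f_{\mathrm c}(\hat x_k,\theta)$ shows that (6) also holds with $\hat x_k$ in place of $x_k$. In a good round, we therefore obtain (7) with $s_t$ evaluated at $(\hat x_k,\theta_t)$. The Lipschitz bound on $s_t$ and the original form of (6) give

$$\sum_k\|s_t(\hat x_k,\theta_t)\|\le\sum_k\|s_t(\xi_{t,k})\|+L_sC_L\sum_k\|(\mu_t-f_{\mathrm c})(\xi_{t,k})\|.$$

By the Cauchy–Schwarz inequality and Lemmas 1 and 2,

$$R_T\le\Delta+2L_\ell C_L\,\beta\sqrt{TKM}\Bigl(\sqrt{2(\sigma^2+K)\gamma_n}+L_sC_L\sqrt P\Bigr).$$

Each of $\beta^2$, $\gamma_n$, and $P$ is $\mathcal O(\log(T)^{d+1})$. ∎

### B. An Example with Linear Regret

The condition on $L_{\mathrm{GP}}$ in Theorem 2 cannot be dropped in general. Consider the noise-free case $R=0$, in which (4) holds surely on $\mathbb R^d$ with $\beta_t^{(i)}=B$.

Let $x,u,\theta$ be scalar, $a=1$, $S=I$, and $x_0=0$. Fix a large $K$, set $\sigma=h=K^{-3}$ and $\Theta=\{0,h,1\}$, and let

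$$f_{\mathrm c}(x,\theta)=e^{-(x^2+\theta^2)/2}\,(2x+\theta-\theta^2,\;\theta),\qquad \ell(x,u)=|6-x-u| .$$

Expanding in the features $\phi_\alpha$ shows that the two components have norms at most $\sqrt7$ and $1$. We can thus take $B=3$, $\mathcal X=\mathcal U=[-3,3]$, and $L_\ell=2$. Start from $\theta_0=0$ and use (8) with $L_{\mathrm{GP}}=1$.

We claim that $\theta_t=1$ for all $t\ge1$. As long as only $0$ and $1$ have been selected, all observed states vanish, so $\mu_t^{(1)}\equiv0$ and all predicted states vanish. Ridge regression on exact data does not increase the RKHS norm. Hence $\mu_t$ is $1$-Lipschitz, as Assumption 1 requires.

The initial episode gives $s_t^{(i)}(0,0)\le h$, and therefore $s_t^{(i)}(0,h)\le2h$. For $\theta\in\{0,h\}$, (4) then gives $|\mu_t^{(2)}(0,\theta)|\le7h$, so

$$\hat J_t(\theta)-\chi_t(\theta)\ge6K-\mathcal O(K^2h).$$

For $\theta=1$, the predicted and true states agree, so $\hat J_t(1)-\chi_t(1)\le J(1)=(6-e^{-1/2})K$. For large $K$, the claim follows by induction.

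Under $\theta=h$, however, $x_1\ge h/2$ and $0\le x_k\le1.3$. Moreover, $x_{k+1}\ge1.2\,x_k$ if $x_k\le1$, and $x_{k+1}\ge1$ if $1\le x_k\le1.3$. Thus $x_k\ge1$ after $\mathcal O(\log K)$ steps, and $J(h)\le5K+\mathcal O(\log K)<J(1)$. The regret grows linearly in $T$.

## V. Conclusions

We derived the regret bound of [1] from optimism and one determinant estimate, whose proof consists of block elimination, Hadamard's inequality, and a geometric series. The same elimination yields the rate for the computable selection rule, provided its Lipschitz constant also covers the true closed-loop map. Like the analysis in [1], ours treats measurement noise only. An extension to process noise is left for future work.
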